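# A short proof of the optimality of band strategies in a production-inventory model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azcue, Frostig and Muler studied the discounted cost of running a finite warehouse that is filled at one of two rates and emptied by compound Poisson demand. They characterized the optimal cost functions by a Hamilton-Jacobi-Bellman system and stated that a stationary band strategy is optimal. We give a short, self-contained proof. A monotone map on a set of uniformly Lipschitz functions yields a solution of the system, and one identity for the cost of an arbitrary strategy identifies it with the optimal cost. No dynamic programming principle or coupling is needed. The proof also shows that the statement requires a correction, because for some data no optimal strategy exists. We determine exactly when this happens. In every other case the band strategy is optimal, and it is always optimal if two switches may be made at once at full capacity.

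*Key words.* production-inventory model, optimal switching, band strategy, compound Poisson process, HJB equation, monotone fixed point.

## 1. Introduction

A plant that faces random demand must weigh the cost of carrying stock against the cost of running out of it. When each change of production speed is also charged, the manager has to decide at which stock levels a change is worth its price. Doshi, van der Duyn Schouten and Talman [9] introduced a model of this situation with two speeds and a finite warehouse, and computed the average cost of rules with two critical levels.

Azcue, Frostig and Muler [1] minimized the discounted cost in this model over all admissible strategies. Their main theorem says that a band strategy, read off from the optimal cost functions, is optimal. They first obtain Lipschitz continuity by coupling inventory processes. They then derive the Hamilton-Jacobi-Bellman (HJB) system in the viscosity sense from a dynamic programming principle, prove a verification theorem, and identify the cost of the band strategy by a contraction argument. All our references to [1] are to its arXiv version.

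The model is a piecewise deterministic process in the sense of Davis [6]. For such processes, Lenhart and Liao [11] solved switching problems by iterated optimal stopping, and Costa and Davis [4] treated impulse control by iterating a single-jump-or-intervention operator. Dempster and Ye [7] obtained Lipschitz value functions and generalized quasi-variational inequalities. Dufour, Horiguchi and Piunovskiy [10] gave conditions for the existence of stationary optimal strategies. De Saporta, Dufour and Geeraert [8] built ε-optimal strategies from the operator of [4], for running costs that are Lipschitz along the flow and intervention costs bounded away from zero. Neither property is assumed in [1].

Here we solve the HJB system first and identify the solution afterwards. The key observation is that one step of the Costa–Davis operator never raises the Lipschitz constant above an explicit bound. Where the new function touches the obstacle it has the slope of the old function, and elsewhere it solves a linear equation with bounded terms. A fixed point then exists by monotonicity alone. The cost of any strategy equals this fixed point plus non-negative terms, and the main theorem follows by checking when those terms vanish.

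The other ingredients are borrowed. The fixed point argument is that of Knaster and Tarski [13], and order arguments of this kind were applied to quasi-variational inequalities by Tartar [14]. Constructing the solution in order to bypass dynamic programming is in the spirit of Bayraktar and Sîrbu [2]. Acting as soon as the obstacle is within ε is a classical device of optimal stopping [12]. Apart from elementary real analysis, the only result we use without proof is the compensation formula (2.2).

The paper is organized in this way. Section 2 fixes the model. In Section 3 we construct the solution, prove the cost identity, and deduce that the optimal cost functions are bounded and Lipschitz. In Section 4 we recover the viscosity characterization and the verification theorem of [1], and we prove the main theorem in its corrected form (Theorem 4.6). Section 5 shows by an example that the correction cannot be avoided.

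## 2. Model

The inventory level lies in $[l,b]$, where $l\le 0<b$. In phase $i\in\{0,1,2\}$ production runs at rate $\sigma_i$, with $0=\sigma_0<\sigma_2<\sigma_1$. Demands arrive at the times $\tau_1<\tau_2<\cdots$ of a Poisson process with rate $\lambda$. Their sizes $Y_n>0$ are independent of each other and of the arrival times, and have distribution $F$. We put $\tau_0=0$ and use the filtration of the demand process. The discount rate is $q>0$, and $r:=q+\lambda$.

There are three kinds of cost, all non-negative.

- **Running costs.** In phase $i=1,2$ the cost rate is a bounded function $h_i$ on $[l,b)$, Lipschitz on each of the intervals between finitely many points. In phase $0$ it is a constant $h_0(b)$.
- **Shortage costs.** A demand $y$ arriving at level $x$ costs $P(x,y):=p(y-x+l)1_{\{y>x-l\}}$, where $p$ is non-decreasing and $\int p\,dF<\infty$. Note that $P(x,y)\le p(y)$.
- **Switching costs.** A switch from phase $i$ to phase $j$ costs $K_{ij}$, and
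$$K_{0j}\le K_{0i}+K_{ij}\ \text{ for }\{i,j\}=\{1,2\},\qquad \kappa:=K_{12}+K_{21}>0. \tag{2.1}$$

An *initial state* $(x,i)$ is either an element of $[l,b)\times\{1,2\}$ or $(b,0)$. A strategy $\pi=(T_k,J_k)_{k\ge1}$ switches from phase $J_{k-1}$ to a different phase $J_k$ at time $T_k$, where $J_0=i$ and $0\le T_1<T_2<\cdots$. The sequence may be finite. Let $\mathcal J_t$ be the right-continuous phase process. The inventory process starts at $X_0=x$, grows at rate $\sigma_{\mathcal J_t}$ between demands, and satisfies $X_{\tau_n}=(X_{\tau_n^-}-Y_n)\vee l$.

The strategy is *admissible*, written $\pi\in\Pi_{x,i}$, if $\mathcal J$ is adapted and càdlàg and
$$\mathcal J_t=0\iff X_t=b .$$
Thus there are finitely many switches in bounded time, a *shutdown* is forced at level $b$, and a *restart* is forced at the next demand. The cost of $\pi$ and the optimal cost are
$$V_i^\pi(x)=\mathbb E\Big[\int_0^\infty e^{-qt}h_{\mathcal J_t}(X_t)\,dt+\sum_{n\ge1}e^{-q\tau_n}P(X_{\tau_n^-},Y_n)+\sum_{k\ge1}e^{-qT_k}K_{J_{k-1}J_k}\Big],$$
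$$V_i(x)=\inf_{\pi\in\Pi_{x,i}}V_i^\pi(x).$$

The compensation formula [3, Chapter VIII] states that if $\Phi(s,y)$ is predictable and $\mathbb E\int_0^\infty\!\int|\Phi(s,y)|\,dF(y)\,ds<\infty$, then
$$\mathbb E\sum_{n\ge1}\Phi(\tau_n,Y_n)=\lambda\,\mathbb E\int_0^\infty\!\!\int\Phi(s,y)\,dF(y)\,ds. \tag{2.2}$$

**Definition 2.1.** Let $A_{12},A_{21},C_1$ be relatively closed subsets of $[l,b)$, with $A_{12}$ and $A_{21}$ at distance at least $d>0$. Their *band strategy* acts as follows, where $\{i,j\}=\{1,2\}$.

1. In phase $i$, it switches to $j$ as soon as the level is in $A_{ij}$, and shuts down when the level reaches $b$.
2. At a restart, it selects phase $1$ if the new level is in $C_1$, and phase $2$ otherwise. If it selects $i$ at a level in $A_{ij}$, the switches $0\to i\to j$ are merged into the single switch $0\to j$.

On each interval $[\tau_n,\tau_{n+1})$ the level does not decrease, so consecutive switches between phases $1$ and $2$ occur at levels at least $d$ apart. The interval also contains at most one restart and one shutdown. Hence a band strategy is admissible, and it makes at most $3+(b-l)/d$ switches in each such interval.

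## 3. Basic Properties

In this section we solve the HJB system almost everywhere and show that the solution is the optimal cost. Put
$$Qf(x)=\int f\big((x-y)\vee l\big)\,dF(y),\qquad g_i(x)=h_i(x)+\lambda\int P(x,y)\,dF(y),$$
$$\mathcal L_i(f)=\sigma_if'-rf+\lambda Qf+g_i .$$
The functions $g_1,g_2$ and the number $g_0(b)$ are non-negative and bounded by a constant $\bar g$.

By a *pair* we mean two Lipschitz functions $u=(u_1,u_2)$ on $[l,b]$. To each pair we attach
$$u_0(x)=\min_{i=1,2}\{K_{0i}+u_i(x)\}\ \text{ for }x<b,\qquad u_0(b)=\frac{g_0(b)+\lambda Qu_0(b)}{r}. \tag{3.1}$$
This is not circular: demands are positive, so $Qu_0(b)$ involves only levels below $b$. The second formula says that $\mathcal L_0(u_0)(b)=0$, the derivative term being absent. The *slack* of a switch from $i$ to $j$ is
$$D_{ij}u=K_{ij}+u_j-u_i .$$

A pair is an *a.e. solution* if, for $\{i,j\}=\{1,2\}$,
$$\min\{\mathcal L_i(u_i),\,D_{ij}u\}=0\quad\text{a.e. in }[l,b), \tag{3.2}$$
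$$\min\{D_{i0}u(b),\,D_{ij}u(b)\}=0. \tag{3.3}$$
It is an *a.e. supersolution* if both relations hold with $\ge$ in place of $=$. In that case $D_{ij}u\ge0$ on all of $[l,b]$, by continuity.

**Proposition 3.1.** *Let $K=\max K_{ij}$, $M=(\bar g+(r+\lambda)K)/q$ and $\Lambda=rM/\sigma_2$. There is an a.e. solution whose two components are $\Lambda$-Lipschitz with values in $[0,M]$.*

Proof. Let $\mathcal B$ be the set of pairs of $\Lambda$-Lipschitz functions with values in $[0,M]$, ordered pointwise. Given $u\in\mathcal B$ and $\{i,j\}=\{1,2\}$, write
$$a=\frac r{\sigma_i},\qquad f=\frac{g_i+\lambda Qu_i}{r},\qquad \psi=K_{ij}+u_j,\qquad c=K_{i0}+u_0(b).$$
Both $f$ and $c$ lie between $0$ and $K+(\bar g+\lambda(K+M))/r=M$. Define $(\mathcal Tu)_i=w$ by
$$w(x)=\min\Big\{\min_{x\le y\le b}R(x,y,\psi(y)),\ R(x,b,c)\Big\},$$
where
$$R(x,y,s)=\int_x^y ae^{-a(z-x)}f(z)\,dz+e^{-a(y-x)}s .$$
The two alternatives correspond to switching at level $y$ and to producing up to $b$, unless a demand comes first. Since $R(x,b,c)$ is an average of $c$ and values of $f$, we have $0\le w\le M$. Also $w\le\psi$ and
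$$w(b)=\min\{\psi(b),c\}. \tag{3.4}$$

We claim that $w$ is $\Lambda$-Lipschitz. Let
$$G(x)=\int_l^xae^{-az}f(z)\,dz,\qquad H(x)=G(x)+e^{-ax}\psi(x),\qquad m(x)=G(x)+e^{-ax}w(x).$$
The definition of $w$ reads $m(x)=\min\{\min_{[x,b]}H,\ G(b)+e^{-ab}c\}$. Hence $m\le H$, and
$$m(x)=\min\Big\{\min_{[x,x']}H,\ m(x')\Big\}\quad\text{for }x<x'.$$
As $H$ is Lipschitz, it follows that $m$ is Lipschitz, non-decreasing, and locally constant on the set $\{m<H\}=\{w<\psi\}$. So $w$ is Lipschitz. Since $e^{ax}m'=w'-a(w-f)$ a.e., we obtain
$$\min\{w'-a(w-f),\ \psi-w\}=0\quad\text{a.e.} \tag{3.5}$$
Almost everywhere on $\{w<\psi\}$ we have $|w'|=a|w-f|\le aM\le\Lambda$. Almost everywhere on $\{w=\psi\}$ we have $w'=\psi'=u_j'$, because $\psi-w$ has a minimum there. This proves the claim, so $\mathcal T$ maps $\mathcal B$ into itself.

The map $\mathcal T$ is monotone, since $f$, $\psi$ and $c$ increase with $u$. Let $v$ be the pointwise supremum of the set $\{u\in\mathcal B:u\le\mathcal Tu\}$, which contains $0$. Then $v\in\mathcal B$. Every $u$ in the set satisfies $u\le\mathcal Tu\le\mathcal Tv$, so $v\le\mathcal Tv$. By monotonicity $\mathcal Tv$ then belongs to the set, so $\mathcal Tv=v$. For $u=v$ we have $w=v_i$ and $\sigma_i(w'-a(w-f))=\mathcal L_i(v_i)$. Thus (3.5) and (3.4) are (3.2) and (3.3). ∎

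The next proposition measures how far the cost of a strategy lies above a supersolution.

**Proposition 3.2.** *Let $u$ be an a.e. supersolution, $(x,i)$ an initial state and $\pi\in\Pi_{x,i}$. Then*
$$V_i^\pi(x)=u_i(x)+\mathbb E\int_0^\infty e^{-qt}\mathcal L_{\mathcal J_t}(u_{\mathcal J_t})(X_t)\,dt+\mathbb E\sum_{k\ge1}e^{-qT_k}D_{J_{k-1}J_k}u(X_{T_k}). \tag{3.6}$$
*The integrand is non-negative for a.e. $t$, and every term of the sum is non-negative. In particular $u_i(x)\le V_i(x)$.*

Proof. In phases $1$ and $2$ the path of $X$ is piecewise linear with positive slope, so it spends no time in a null set of levels. In phase $0$ the integrand is zero. Shutdowns occur at $b$, where $D_{10}u,D_{20}u\ge0$. Restarts occur below $b$, where $D_{01}u,D_{02}u\ge0$ by (3.1). Together with $D_{12}u,D_{21}u\ge0$, this gives the assertions on signs.

Let $\Gamma_t$ be the discounted cost incurred in $[0,t]$. The function $s\mapsto e^{-qs}u_{\mathcal J_s}(X_s)$ is Lipschitz between the finitely many demands and switches in $[0,t]$. We add up its increments, counting the demand first when a demand and a switch coincide, and get
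$$\begin{aligned}\Gamma_t+e^{-qt}u_{\mathcal J_t}(X_t)-u_i(x)={}&\int_0^te^{-qs}\big(h_{\mathcal J_s}+\sigma_{\mathcal J_s}u'_{\mathcal J_s}-qu_{\mathcal J_s}\big)(X_s)\,ds\\&+\sum_{n\ge1,\ \tau_n\le t}\Phi(\tau_n,Y_n)+\sum_{T_k\le t}e^{-qT_k}D_{J_{k-1}J_k}u(X_{T_k}),\end{aligned}$$
where
$$\Phi(s,y)=e^{-qs}\Big[u_{\mathcal J_{s^-}}\big((X_{s^-}-y)\vee l\big)-u_{\mathcal J_{s^-}}(X_{s^-})+P(X_{s^-},y)\Big].$$
The function $\Phi$ is predictable, and $|\Phi(s,y)|\le e^{-qs}(\text{const}+p(y))$. By (2.2), the first sum has the same expectation as
$$\int_0^te^{-qs}\big(\lambda Qu_{\mathcal J_s}-\lambda u_{\mathcal J_s}+g_{\mathcal J_s}-h_{\mathcal J_s}\big)(X_s)\,ds .$$
The two integrands add up to $e^{-qs}\mathcal L_{\mathcal J_s}(u_{\mathcal J_s})(X_s)$. Now take expectations and let $t\to\infty$. Since $u_0,u_1,u_2$ are bounded, monotone convergence gives (3.6). ∎

For a solution, band strategies make the last two terms of (3.6) arbitrarily small.

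**Proposition 3.3.** *If $v$ is an a.e. solution, then $V_i(x)=v_i(x)$ for every initial state $(x,i)$. Hence the a.e. solution is unique, $V_0(b)$ is finite, and $V_1,V_2$ are $\Lambda$-Lipschitz with values in $[0,M]$.*

Proof. For $0\le\varepsilon\le\kappa/3$, let $\pi^\varepsilon$ be the band strategy of the sets
$$A_{ij}^\varepsilon=\{x\in[l,b):D_{ij}v(x)\le\varepsilon\},\qquad C_1=\{x\in[l,b):D_{01}v(x)=0\}.$$
Since $D_{12}v+D_{21}v=\kappa$, the Lipschitz function $D_{12}v$ is at most $\kappa/3$ on $A_{12}^\varepsilon$ and at least $2\kappa/3$ on $A^\varepsilon_{21}$. So Definition 2.1 applies with some $d$ independent of $\varepsilon$, and $\pi^\varepsilon$ makes at most $N=3+(b-l)/d$ switches in each interval $[\tau_n,\tau_{n+1})$. Consider the terms of (3.6) for $\pi^\varepsilon$, with $\{i,j\}=\{1,2\}$.

(i) While the phase is $i$ we have $D_{ij}v(X_t)>\varepsilon\ge0$. By (3.2), the integral term is zero.

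(ii) A switch from $i$ to $j$ has slack at most $\varepsilon$. At a restart the selected phase $i$ has $D_{0i}v=0$. If the restart is merged into $0\to j$, then (2.1) gives $D_{0j}v\le D_{0i}v+D_{ij}v\le\varepsilon$.

(iii) If a shutdown occurs from phase $i$, then $D_{ij}v(b)\ge\varepsilon$ by (i) and continuity. When $\varepsilon>0$, (3.3) shows that its slack $D_{i0}v(b)$ is zero.

Since $\mathbb E\sum_{n\ge0}e^{-q\tau_n}=r/q$, Proposition 3.2 gives, for every initial state and $0<\varepsilon\le\kappa/3$,
$$v_i(x)\le V_i(x)\le V_i^{\pi^\varepsilon}(x)\le v_i(x)+\varepsilon Nr/q .$$
Letting $\varepsilon\downarrow0$ proves the first assertion. The others follow from Proposition 3.1. ∎

From now on $V$ denotes this solution. In particular $V_i(b)=V_i(b^-)$ for $i=1,2$.

## 4. Hamilton-Jacobi-Bellman equations

We first translate the preceding results into the viscosity language of [1]. The proof of Theorem 4.6 does not depend on this translation.

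A pointwise equation needs a convention at the discontinuities of $g_i$, because changing $h_i$ at one point changes $\mathcal L_i$ there without changing any cost. Each of $g_1,g_2$ is the sum of a piecewise Lipschitz function and a monotone one, so it has right limits and at most countably many discontinuities. In this section we replace $g_i(x)$ by $g_i(x^+)$. This affects no statement made almost everywhere.

**Definition 4.1.** A pair $u$ is a *viscosity supersolution* at $x\in[l,b)$ if, for $\{i,j\}=\{1,2\}$,
$$\min\{\mathcal L_i(\varphi)(x),\,D_{ij}u(x)\}\ge0$$
for every $\varphi\in C^1[l,b]$ with $\varphi\ge u_i$ and $\varphi(x)=u_i(x)$. It is a *viscosity subsolution* at $x$ if this minimum is at most $0$ for every $\varphi\in C^1[l,b]$ with $\varphi\le u_i$ and $\varphi(x)=u_i(x)$. It is a *viscosity solution* at $x$ if it is both.

**Proposition 4.2.** *The pair $V$ is a viscosity solution at every $x\in[l,b)$.*

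Proof. The function $\rho=rV_i-\lambda QV_i-g_i$ is right-continuous, and $\sigma_iV_i'\ge\rho$ a.e. If $\varphi\ge V_i$ and $\varphi(x)=V_i(x)$, then for small $\delta>0$
$$\sigma_i\big(\varphi(x+\delta)-\varphi(x)\big)\ge\sigma_i\big(V_i(x+\delta)-V_i(x)\big)\ge\int_x^{x+\delta}\rho(z)\,dz .$$
So $\sigma_i\varphi'(x)\ge\rho(x)$, and $Q\varphi\ge QV_i$ gives $\mathcal L_i(\varphi)(x)\ge0$. Since also $D_{ij}V\ge0$, the pair $V$ is a supersolution.

For the subsolution property we may assume $D_{ij}V(x)>0$. Then $\sigma_iV_i'=\rho$ a.e. near $x$, and for $\varphi\le V_i$ the same computation holds with the inequalities reversed. ∎

Next we show that $V$ is the largest viscosity supersolution that satisfies the boundary inequalities.

**Proposition 4.3.** *Let the pair $u$ be a viscosity supersolution at almost every point of $(l,b)$, and suppose that $u_i(b)\le u_0(b)+K_{i0}$ for $i=1,2$. Then $u_i(x)\le V_i(x)$ for every initial state $(x,i)$.*

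Proof. By Proposition 3.2 it suffices to show that $u$ is an a.e. supersolution. Fix a point $x\in(l,b)$ at which $u$ is a viscosity supersolution and $u_i$ is differentiable. We use a standard test function (compare [5]).

Write $u_i(y)=u_i(x)+(y-x)\theta(y)$ with $\theta$ continuous, and let $\omega(s)$ be the maximum of $|\theta(y)-\theta(x)|$ over $y\in[l,b]$ with $|y-x|\le s$. Then $\omega$ is continuous and non-decreasing, and $\omega(0)=0$. Hence
$$\varphi_1(y)=u_i(x)+u_i'(x)(y-x)+\int_0^{2|y-x|}\omega(s)\,ds$$
is $C^1$, lies above $u_i$, and agrees with it at $x$.

Given $\varepsilon>0$, take a polynomial $\varphi_2$ with $u_i\le\varphi_2\le u_i+\varepsilon$. Take also a smooth function $\chi$ with values in $[0,1]$ and $\chi(x)=1$, supported where $\varphi_1\le u_i+\varepsilon$. The function $\varphi=\chi\varphi_1+(1-\chi)\varphi_2$ lies between $u_i$ and $u_i+\varepsilon$ and touches $u_i$ at $x$, so $\varphi'(x)=u_i'(x)$. Therefore $D_{ij}u(x)\ge0$ and
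$$0\le\mathcal L_i(\varphi)(x)\le\mathcal L_i(u_i)(x)+\lambda\varepsilon .$$
Letting $\varepsilon\downarrow0$ gives (3.2) with $\ge$. The inequality in (3.3) follows from continuity and the hypothesis at $b$. ∎

**Remark 4.4.** The definition printed in [1] has the obstacle $K_{ij}+V_j$ in place of $K_{ij}+u_j$. Proposition 4.3 holds under that reading too. Its proof then gives $\mathcal L_i(u_i)\ge0$ a.e. and $u_i\le K_{ij}+V_j$. At almost every point, $u_i\vee V_i$ shares its value and derivative with $u_i$ or with $V_i$. Since $Q$ and (3.1) are monotone, $u\vee V$ is an a.e. supersolution, and so $u\le V$.

The verification theorem follows at once.

**Theorem 4.5.** *Let $w$ be a pair such that $w_i(x)$ is the cost of some strategy in $\Pi_{x,i}$, for every $x\in[l,b)$ and $i=1,2$. Suppose that $w$ is a viscosity supersolution on $(l,b)$ and that $w_i(b)\le w_0(b)+K_{i0}$ for $i=1,2$. Then $w_1=V_1$, $w_2=V_2$ and $w_0(b)=V_0(b)$.*

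Proof. We have $w_i\ge V_i$ by the definition of $V_i$, and $w_i\le V_i$ by Proposition 4.3. Then (3.1) gives $w_0(b)=V_0(b)$. ∎

We come to the main theorem. Let $\pi^*$ be the band strategy of the sets
$$\begin{aligned}A_{12}^*&=\{x\in[l,b):V_1(x)=K_{12}+V_2(x)\},\\ A_{21}^*&=\{x\in[l,b):V_2(x)=K_{21}+V_1(x)\},\\ C_1^*&=\{x\in[l,b):K_{01}+V_1(x)\le K_{02}+V_2(x)\}.\end{aligned}$$
This is the strategy $\pi^0$ from the proof of Proposition 3.3, so it is admissible. It is also the strategy proposed in [1]. Indeed, (2.1) shows that $A_{21}^*\subset C_1^*$, and that $A_{12}^*$ can meet $C_1^*$ only if $K_{02}=K_{01}+K_{12}$. Switches are merged only in that case, and merging then leaves the cost unchanged.

**Theorem 4.6.** *The following statements are equivalent.*

*(a) The band strategy $\pi^*$ is optimal from every initial state.*

*(b) From every initial state, some admissible strategy is optimal.*

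*(c) For each of $(i,j)=(1,2)$ and $(2,1)$, either $K_{i0}\le K_{ij}+K_{j0}$ or $b$ is a limit point of $A_{ij}^*$.*

*Moreover, suppose that a shutdown from phase $i$ is allowed to pass instantaneously through phase $j$, so that it costs $\min\{K_{i0},K_{ij}+K_{j0}\}$. Then the optimal cost functions are unchanged, and $\pi^*$ is optimal from every initial state whether or not (c) holds.*

Proof. We first show that the slack of a shutdown is
$$D_{i0}V(b)=(K_{i0}-K_{ij}-K_{j0})^+. \tag{4.1}$$
All slacks in (3.3) are non-negative, so the identity
$$D_{i0}V(b)=(K_{i0}-K_{ij}-K_{j0})+D_{ij}V(b)+D_{j0}V(b)$$
gives the inequality $\ge$ in (4.1). This settles the case $D_{i0}V(b)=0$. If $D_{i0}V(b)>0$, then $D_{ij}V(b)=0$ by (3.3). Hence $D_{ji}V(b)=\kappa>0$, and $D_{j0}V(b)=0$ by (3.3) again. The identity now gives (4.1).

By (i) and (ii) in the proof of Proposition 3.3, taken with $\varepsilon=0$, only shutdowns can contribute to the excess cost of $\pi^*$ in (3.6).

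(c) ⇒ (a). If $\pi^*$ shuts down from phase $i$, the level has just crossed an interval $(b-\delta,b)$ in that phase. This interval misses $A_{ij}^*$, so (c) gives $K_{i0}\le K_{ij}+K_{j0}$. By (4.1) the shutdown has zero slack. Hence $\pi^*$ is optimal.

(a) ⇒ (b) is immediate.

(b) ⇒ (c). Suppose that (c) fails for $(i,j)$. Choose $x\in[l,b)$ such that $[x,b)$ misses $A_{ij}^*$, and let $\pi\in\Pi_{x,i}$. The event $\{\tau_1>(b-x)/\sigma_i\}$ has positive probability. On this event the first switch of $\pi$ is either a switch to $j$ at a level in $[x,b)$ or a shutdown from $i$. Its slack is positive in both cases, by the choice of $x$ and by (4.1). So (3.6) gives $V_i^\pi(x)>V_i(x)$, and (b) fails.

For the last assertion, rewrite (4.1) as
$$V_i(b)=V_0(b)+\min\{K_{i0},K_{ij}+K_{j0}\}.$$
Thus $V$ is also an a.e. solution for the reduced shutdown costs, and with these costs every shutdown has zero slack. By Proposition 3.3, $V$ is the optimal cost of the modified problem, and by (3.6) the strategy $\pi^*$ attains it. ∎

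## 5. Examples

In [1], assertion (a) is stated under (2.1) alone, with strictly increasing switching times. We show that it can then fail, and we check condition (c) for the examples of that paper.

### 5.1. First example: no strategy is optimal

Take $p=0$, $h_0(b)=0$, $h_1=0$ and $h_2=1$. Let $K_{10}=K_{21}=1$, and let all other switching costs be zero. Then (2.1) holds. Start in phase $1$ at any level $x<b$.

Every admissible strategy has positive cost. Indeed, on the event $\{\tau_1>(b-l)/\sigma_2\}$ the level reaches $b$. Either it does so in phase $1$ and $K_{10}$ is paid, or a positive time has been spent in phase $2$.

On the other hand, for small $\delta>0$ consider the strategy that uses phase $1$ on $[l,b-\delta)$ and phase $2$ on $[b-\delta,b)$. Between two demands it spends at most $\delta/\sigma_2$ units of time in phase $2$, so its running cost is
$$I=\mathbb E\int_0^\infty e^{-qt}1_{\{\mathcal J_t=2\}}\,dt\le\frac{r\delta}{q\sigma_2}.$$
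It never pays $K_{10}$. It pays $K_{21}$ only at demands that arrive in phase $2$, and by (2.2) these payments contribute at most $\lambda I$. Letting $\delta\downarrow0$ gives $V_1(x)=0$. Hence no admissible strategy is optimal.

### 5.2. The examples of Azcue, Frostig and Muler

The second and third examples of [1] satisfy $K_{i0}\le K_{ij}+K_{j0}$ for both choices of $(i,j)$, so $\pi^*$ is optimal by Theorem 4.6. In the first example the inequality holds for $i=2$, but $K_{10}=4>3=K_{12}+K_{20}$. There $b=10$, and the switching zone computed in [1] is $A_{12}^*=[5.077,10)$, which has $b$ as a limit point. Thus the correction is consistent with all three of their examples.
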